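# A Short Proof of the A-Posteriori Error Bound for Primal-Dual Style Differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hypergradients computed by the piggyback method when a linear operator is learned through a convex lower-level problem. Bogensperger, Ehrhardt, Pock, Salehi and Wong bounded the errors in the two adjoint variables and in the hypergradient by computable quantities. We show that both adjoint bounds, with the same hypotheses and constants, can be read off from one linear identity. The hypergradient bound follows by bilinearity. It contains a second-order term that is missing from the original statement, and a scalar example shows that the statement is false without it. The identity also yields smaller constants.

## 1 Introduction

Many variational models for image reconstruction take the form

$$\min_{x\in\mathcal X}\ f(Kx)+g(x), \tag{P}$$

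where $g$ measures the fit to the data and $f(K\,\cdot)$ is a regularizer. Bilevel learning [2, 3] selects the linear operator $K$ by minimizing a loss evaluated at the solution of (P). The gradient of this loss with respect to $K$ is called the hypergradient. It depends on the solutions of (P) and of an adjoint problem, and in practice both are known only approximately.

One line of work approximates the hypergradient through the implicit function theorem. Its error was analyzed in [4, 5]. Ehrhardt and Roberts [6] gave a computable bound, which the adaptive method of [7] uses to choose its tolerances. A second line is piggyback differentiation [8], which was developed for the saddle-point form of (P) in [9, 10]. Here the computable bound is the main theorem of Bogensperger et al. [1, Theorem 2].

To our knowledge, the proof in [1] is the only one available. It rewrites the adjoint problem as a primal and a dual quadratic program (Lemma 3 there), applies an error bound for strongly convex minimization (Lemma 1), and establishes the Lipschitz continuity of $\nabla^2g$ (Lemma 4). It then perturbs the system matrix and the right-hand side separately, in four chains of inequalities, (21)–(24).

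In this paper we treat the adjoint problem as two linear equations and compute the error exactly before taking any norm. We keep the matrix and the right-hand side together, so no difference of Schur complements has to be estimated. The result is an identity with five terms, one for each term of the adjoint bound, which replaces the three lemmas and the four chains.

The residuals, the idea of inserting the computed adjoint into the exact equation, and the elementary formulas for inverse Hessians that we use all appear in [1]. Expressing an error through a residual is classical for linear systems [11, Chapter 7].

The paper makes three contributions:

- We prove the adjoint bounds of [1, Theorem 2], with unchanged hypotheses and constants, from a single identity.
- We deduce the hypergradient bound, restore a term omitted from [1, (17)], and show that this term is necessary.
- We obtain smaller constants from the same identity.

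### 1.1 Notation

The spaces $\mathcal X,\mathcal Y$ are Euclidean, and $K^*$ is the adjoint of $K:\mathcal X\to\mathcal Y$. We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\preceq$ for the semidefinite order. The operator $y\otimes x$ maps $v$ to $\langle x,v\rangle y$ and has norm $\|x\|\|y\|$. The functions $f,g$ are proper, convex and lower semicontinuous, with conjugates $f^*,g^*$. Numbers of statements and equations in [1] refer to its arXiv version.

## 2 Computation of the Hypergradient

### 2.1 Problem Setting

The upper-level loss is $\mathcal L(K)=\ell(\hat x,\hat y)$, where $(\hat x,\hat y)$ solves

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \langle Kx,y\rangle+g(x)-f^*(y). \tag{S}$$

We work under the hypotheses of [1, Theorem 2].

**Assumption 1.** The functions $g$ and $f^*$ are strongly convex with constants $\mu_g,\mu_{f^*}>0$. Their gradients are Lipschitz with constants $L_{\nabla g},L_{\nabla f^*}$.

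**Assumption 2.** We have $\ell(x,y)=\ell_1(x)+\ell_2(y)$, where $\nabla\ell_i$ is $L_i$-Lipschitz.

**Assumption 3.** The functions $g^*$ and $f$ are $C^2$ with locally Lipschitz Hessians.

Problem (P) then has a unique minimizer $\hat x$. Together with $\hat y=\nabla f(K\hat x)$, it is the unique solution of the optimality conditions of (S):

$$\nabla g(\hat x)+K^*\hat y=0,\qquad \nabla f^*(\hat y)-K\hat x=0. \tag{1}$$

Since $\partial g^*=(\partial g)^{-1}$ [12, Corollary 23.5.1], the $C^1$ map $\nabla g^*$ has the Lipschitz inverse $\nabla g$. Its Jacobian is therefore invertible, and $g$ is $C^2$ by the inverse function theorem. The same holds for $f^*$. We abbreviate

$$G=\nabla^2g(x),\qquad F=\nabla^2f^*(y),\qquad a=\nabla\ell_1(x),\qquad b=\nabla\ell_2(y).$$

Assumption 1 and the chain rule give

$$
\begin{aligned}
\mu_gI&\preceq G\preceq L_{\nabla g}I, &\qquad G^{-1}&=\nabla^2g^*(\nabla g(x)),\\
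\mu_{f^*}I&\preceq F\preceq L_{\nabla f^*}I, &\qquad F^{-1}&=\nabla^2f(\nabla f^*(y)).
\end{aligned}\tag{2}
$$

A hat on $G,F,a,b$ denotes evaluation at $(\hat x,\hat y)$. The adjoint variables $(\hat X,\hat Y)$ solve

$$\hat G\hat X+K^*\hat Y+\hat a=0,\qquad \hat F\hat Y-K\hat X-\hat b=0. \tag{AS}$$

These are the optimality conditions of the adjoint saddle-point problem in [1]. The solution is unique, because the operator $M(X,Y)=(\hat GX+K^*Y,\ \hat FY-KX)$ has the positive definite quadratic form $\langle\hat GX,X\rangle+\langle\hat FY,Y\rangle$. The hypergradient is

$$\nabla\mathcal L(K)=\hat y\otimes\hat X+\hat Y\otimes\hat x. \tag{3}$$

**Remark 1.** Formula (3) is quoted in [1] from [10]. Under the present assumptions it can be checked directly. The Jacobian of (1) is $M$, so the implicit function theorem applies. The derivative $(\dot x,\dot y)$ of the saddle point in a direction $\dot K$ satisfies $M(\dot x,\dot y)=(-\dot K^*\hat y,\ \dot K\hat x)$. By (AS),

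$$
\begin{aligned}
\langle\hat a,\dot x\rangle+\langle\hat b,\dot y\rangle
&=-\langle\hat X,\hat G\dot x+K^*\dot y\rangle+\langle\hat Y,\hat F\dot y-K\dot x\rangle\\
&=\langle\hat y,\dot K\hat X\rangle+\langle\hat Y,\dot K\hat x\rangle,
\end{aligned}
$$

which is (3).

### 2.2 Inexact Piggyback Algorithm

The algorithm of [1] first computes an approximation $(\tilde x,\tilde y)$ of the saddle point. A tilde on $G,F,a,b$ denotes evaluation there. It then solves (AS) approximately with these data, obtains $(\tilde X,\tilde Y)$, and returns

$$z=\tilde y\otimes\tilde X+\tilde Y\otimes\tilde x.$$

The accuracy of the second solve is measured by the residuals

$$
\begin{aligned}
r^X&=\tilde G\tilde X+\tilde a+K^*\tilde F^{-1}(K\tilde X+\tilde b),\\
r^Y&=\tilde F\tilde Y-\tilde b+K\tilde G^{-1}(K^*\tilde Y+\tilde a).
\end{aligned}\tag{4}
$$

The quantities $\delta_1$ and $\delta_2$ of [1, (10)] are exactly $\|r^X\|/\mu_g$ and $\|r^Y\|/\mu_{f^*}$.

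Since Assumption 3 is local, we specify its constants. We let $L_{\nabla^2g^*}$ be a Lipschitz constant of $\nabla^2g^*$ on any set containing $\nabla g(\hat x)$ and $\nabla g(\tilde x)$. Likewise, $L_{\nabla^2f}$ is one of $\nabla^2f$ on any set containing $\nabla f^*(\hat y)$ and $\nabla f^*(\tilde y)$. Global constants are admissible when they exist.

## 3 A-Posteriori Error Analysis

### 3.1 The Error Bound

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*

$$\|\tilde x-\hat x\|\le\epsilon^x,\quad \|\tilde y-\hat y\|\le\epsilon^y,\quad \|r^X\|\le\mu_g\delta^X,\quad \|r^Y\|\le\mu_{f^*}\delta^Y.$$

*Then*

$$\|\tilde X-\hat X\|\le E^X:=C_1^X\epsilon^x+C_2^X\epsilon^y+\delta^X, \tag{5}$$

$$\|\tilde Y-\hat Y\|\le E^Y:=C_1^Y\epsilon^x+C_2^Y\epsilon^y+\delta^Y, \tag{6}$$

$$\|z-\nabla\mathcal L(K)\|\le\epsilon^y\|\tilde X\|+(\|\tilde y\|+\epsilon^y)E^X+\epsilon^x\|\tilde Y\|+(\|\tilde x\|+\epsilon^x)E^Y, \tag{7}$$

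*where the constants are those of* [1, (18)]:

$$
\begin{aligned}
C_1^X&=\frac{L_{\nabla^2g^*}L_{\nabla g}^3\|\tilde X\|+L_1}{\mu_g}, &
C_2^X&=\frac{L_{\nabla^2f}L_{\nabla f^*}\|K\|\big(\|K\|\|\tilde X\|+\|\tilde b\|\big)}{\mu_g}+\frac{L_2\|K\|}{\mu_g\mu_{f^*}},\\[4pt]
C_2^Y&=\frac{L_{\nabla^2f}L_{\nabla f^*}^3\|\tilde Y\|+L_2}{\mu_{f^*}}, &
C_1^Y&=\frac{L_{\nabla^2g^*}L_{\nabla g}\|K\|\big(\|K\|\|\tilde Y\|+\|\tilde a\|\big)}{\mu_{f^*}}+\frac{L_1\|K\|}{\mu_g\mu_{f^*}}.
\end{aligned}
$$

*Proof.* We have the identity

$$
\begin{aligned}
(\hat G+K^*\hat F^{-1}K)(\tilde X-\hat X)
={}&r^X+\hat G(\tilde G^{-1}-\hat G^{-1})\tilde G\tilde X+(\hat a-\tilde a)\\
&+K^*(\hat F^{-1}-\tilde F^{-1})(K\tilde X+\tilde b)+K^*\hat F^{-1}(\hat b-\tilde b).
\end{aligned}\tag{8}
$$

Indeed, by (4) the right side telescopes to $\hat G\tilde X+\hat a+K^*\hat F^{-1}(K\tilde X+\hat b)$. By (AS), this affine function of $\tilde X$ vanishes at $\hat X$, so it equals the left side.

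The operator on the left is $\succeq\mu_gI$, so the left side has norm at least $\mu_g\|\tilde X-\hat X\|$. By (2),

$$\|\tilde G^{-1}-\hat G^{-1}\|\le L_{\nabla^2g^*}L_{\nabla g}\epsilon^x,\qquad \|\hat F^{-1}-\tilde F^{-1}\|\le L_{\nabla^2f}L_{\nabla f^*}\epsilon^y. \tag{9}$$

Bounding the five terms of (8) in order, with $\|\hat G\|,\|\tilde G\|\le L_{\nabla g}$ and $\|\hat F^{-1}\|\le1/\mu_{f^*}$, gives

$$
\begin{aligned}
\mu_g\|\tilde X-\hat X\|\le{}&\mu_g\delta^X+L_{\nabla^2g^*}L_{\nabla g}^3\|\tilde X\|\epsilon^x+L_1\epsilon^x\\
&+L_{\nabla^2f}L_{\nabla f^*}\|K\|\big(\|K\|\|\tilde X\|+\|\tilde b\|\big)\epsilon^y+\frac{L_2\|K\|}{\mu_{f^*}}\epsilon^y.
\end{aligned}
$$

This is (5). The exchange

$$(X,G,a,K)\longleftrightarrow(Y,F,-b,-K^*) \tag{10}$$

swaps the two equations in (AS) and the two residuals in (4). With the corresponding constants and tolerances swapped as well, it turns (5) into (6).

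Finally, by (3),

$$z-\nabla\mathcal L(K)=(\tilde y-\hat y)\otimes\tilde X+\hat y\otimes(\tilde X-\hat X)+\tilde Y\otimes(\tilde x-\hat x)+(\tilde Y-\hat Y)\otimes\hat x,$$

and these four terms are bounded by the four terms of (7). ∎

**Remark 2.** Multiplied out, the right side of (7) is

$$
\begin{aligned}
&\big(C_1^Y\|\tilde x\|+C_1^X\|\tilde y\|+\|\tilde Y\|\big)\epsilon^x+\big(C_2^Y\|\tilde x\|+C_2^X\|\tilde y\|+\|\tilde X\|\big)\epsilon^y\\
&\quad+\|\tilde y\|\delta^X+\|\tilde x\|\delta^Y+C_1^Y(\epsilon^x)^2+C_2^X(\epsilon^y)^2+\delta^X\epsilon^y+\delta^Y\epsilon^x\\
&\quad+(C_1^X+C_2^Y)\,\epsilon^x\epsilon^y.
\end{aligned}\tag{11}
$$

The first two lines are the bound printed in [1, (17)]. The last step of the proof in [1] also produces the third line, so (7) is exactly what that argument establishes. Section 4 shows that the third line cannot be dropped.

The hypotheses in [1, (13)] also mention the distance from $(\tilde X,\tilde Y)$ to the exact solution of the perturbed adjoint problem. Our proof does not need that solution.

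**Remark 3.** Identity (8) is purely algebraic, so it also covers the two extensions indicated in [1].

- For a non-separable loss with $L$-Lipschitz gradient, put $a=\nabla_x\ell$ and $b=\nabla_y\ell$. In $E^X$ and $E^Y$, replace $L_1\epsilon^x$ and $L_2\epsilon^y$ by $L(\epsilon^x+\epsilon^y)$.
- For $\alpha$-Hölder Hessians, replace $L_{\nabla g}\epsilon^x$ and $L_{\nabla f^*}\epsilon^y$ in (9) by their $\alpha$-th powers.

Moreover, (7) holds in the Frobenius norm, which agrees with the operator norm on rank-one operators.

### 3.2 Smaller Constants

The proof above used only the lower bound $\mu_gI$ on the operator in (8). Estimates in the energy norm, which are standard for quasi-definite systems such as (AS) [13], give more.

**Corollary 1.** *Theorem 1 remains true with $C_1^X,C_2^X$ replaced by*

$$
\begin{aligned}
c_1^X&=\sqrt{\frac{L_{\nabla g}}{\mu_g}}\;L_{\nabla^2g^*}L_{\nabla g}\|\tilde G\tilde X\|+\frac{L_1}{\mu_g}\ \le\ C_1^X,\\
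c_2^X&=\min\left\{\frac{\|K\|}{\mu_g},\ \frac12\sqrt{\frac{L_{\nabla f^*}}{\mu_g}}\right\}\left(L_{\nabla^2f}L_{\nabla f^*}\|K\tilde X+\tilde b\|+\frac{L_2}{\mu_{f^*}}\right)\ \le\ C_2^X,
\end{aligned}
$$

*and with $C_2^Y,C_1^Y$ replaced by the images of $c_1^X,c_2^X$ under the exchange* (10).

*Proof.* Put $B=\hat G+K^*\hat F^{-1}K$. If $Bu=\hat Gw$, then $\langle\hat Gu,u\rangle\le\langle\hat Gw,u\rangle$. The Cauchy–Schwarz inequality in the inner product defined by $\hat G$ gives

$$\mu_g\|u\|^2\le\langle\hat Gu,u\rangle\le\langle\hat Gw,w\rangle\le L_{\nabla g}\|w\|^2.$$

If instead $Bu=K^*w$, then

$$\mu_g\|u\|^2\le\langle w,Ku\rangle-\frac{\|Ku\|^2}{L_{\nabla f^*}}\le\frac{L_{\nabla f^*}}4\|w\|^2.$$

Hence $\|B^{-1}\hat G\|\le\sqrt{L_{\nabla g}/\mu_g}$ and $\|B^{-1}K^*\|\le\frac12\sqrt{L_{\nabla f^*}/\mu_g}$. Apply $B^{-1}$ to (8) and bound each term using these estimates, $\|B^{-1}\|\le1/\mu_g$ and (9). This gives (5) with the new constants, and (6) and (7) follow as before. The comparison with $C_1^X,C_2^X$ follows from $\mu_g\le L_{\nabla g}$, $\|\tilde G\|\le L_{\nabla g}$ and the triangle inequality. ∎

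## 4 A Scalar Example

We now show that the last line of (11) is necessary. Let $\mathcal X=\mathcal Y=\mathbb R$, fix $k\ge0$ and $s,t>0$, and set

$$g(x)=\tfrac12(x-s-kt)^2,\qquad f^*(y)=\tfrac12(y-t+ks)^2,\qquad \ell(x,y)=\tfrac12x^2.$$

Assumptions 1–3 hold with $\mu_g=\mu_{f^*}=L_{\nabla g}=L_{\nabla f^*}=L_1=1$ and $L_2=0$. At $K=k$, equations (1), (AS) and (3) give

$$(\hat x,\hat y)=(s,t),\qquad(\hat X,\hat Y)=-\frac{(s,\,ks)}{1+k^2},\qquad\nabla\mathcal L(k)=-\frac{st+ks^2}{1+k^2}.$$

Take $\tilde x=\tilde y=\tilde X=\tilde Y=0$, with $\epsilon^x=s$ and $\epsilon^y=t$. Then $z=0$. The pair $(\tilde X,\tilde Y)$ solves the perturbed adjoint problem exactly, so all $\delta^X,\delta^Y>0$ are admissible, both here and in [1]. Whatever Hessian constants are chosen, $C_1^X=1$, $C_1^Y=k$ and $C_2^X=C_2^Y=0$.

The inequality printed in [1, (17)] therefore reads

$$\frac{st+ks^2}{1+k^2}\le ks^2+\delta^Xt+\delta^Ys.$$

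It fails whenever $t>k^3s$ and $\delta^X,\delta^Y$ are small enough, so it fails even for arbitrarily small tolerances. For instance, $k=s=1$, $t=3$ and $\delta^X=\delta^Y=0.1$ give an error of $2$ and a bound of $1.4$.

The bound (7) adds $st$ to the right side. For $k=0$ it becomes an equality as $\delta^X,\delta^Y\to0$. The same happens for $k=0$ and $\ell(x,y)=\frac12y^2$, where $C_2^Y=1$, the other three constants vanish, and the error is again $st$. Thus neither summand of $C_1^X+C_2^Y$ in the last line of (11) can be multiplied by a factor less than one.

## 5 Conclusions

The a-posteriori bounds for primal-dual style differentiation follow from the identity (8), the symmetry (10) and the bilinear form of the hypergradient. The adjoint bounds of [1] hold exactly as stated. The hypergradient bound holds once the mixed term is restored, and this term should be included whenever the bound certifies a descent direction, as in the adaptive method of [7]. It remains to be tested numerically how much computation the constants of Corollary 1 save in such methods.
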